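# Compressive Random Features Beyond the Welch Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive random features are random Fourier features computed from $m$ linear measurements of a sparse signal. However many features are drawn, the compression leaves a bias in the kernel, and analyses based on restricted isometries cannot bring it below order $m^{-1/2}$. We ask how small the bias can be when both the measurement matrix and the frequency distribution may be designed. We show that the barrier can be broken, because the Walsh–Hadamard matrix is not rigid. At any large constant or subpolynomial compression ratio, the optimal bias for localized signals, such as a small patch at an unknown position, is $m^{-1+o(1)}$. For arbitrary $k$-sparse signals we lower the bias from $(k/m)^{1/2}$ to $(k/m)^{3/4}$ and prove a lower bound of $k/m$, up to subpolynomial factors. The features remain i.i.d., equally weighted sinusoids, and their number is of the same order as without compression.

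## 1. Introduction

Random features [14] replace a stationary kernel by an average of random sinusoids. Chang, Sankaranarayanan and Vijaya Kumar [6] showed that, for $k$-sparse signals in $\mathbb R^d$, the sinusoids can be evaluated on $m$ compressive measurements. They use a random projection that nearly preserves distances, and then apply the usual features. With unlimited features, their guarantee is a kernel error of order $\sqrt{k\log(d/k)/m}$.

This remaining error is fixed once the camera is built. Its square-root rate looks unavoidable: by the Welch bound [20], among $d\ge 2m$ unit vectors in $\mathbb R^m$ some two have correlation of order $m^{-1/2}$ or more. However, we only need to preserve the kernel. Can a different matrix, with a different stationary kernel on its measurements, be more accurate than any near-isometry?

We show that it can. The Welch bound constrains the covariance of the frequencies, which has rank at most $m$. But a sinusoid is bounded. A frequency coordinate that is grossly wrong with probability $p$ changes the kernel by at most $2p$, whatever it does to the covariance. We therefore start from accurate frequencies that span $\mathbb R^d$, and corrupt a few coordinates of each so that all of them fall into one small subspace. A theorem of Alman and Williams [2] makes this possible for rows of the Walsh–Hadamard matrix.

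**Contributions.** The bounds below are for large constant or subpolynomial ratios $d/m$, and omit factors $d^{o(1)}$.

- We prove that every scheme has bias at least $k/m$, and at least $m^{-1/2}$ if its frequencies have the usual second moment (Theorem 1).
- We attain bias $m^{-1}$ on localized signals, which determines the optimal exponent (Theorem 2).
- We attain bias $(k/m)^{3/4}$ uniformly over all $k$-sparse signals (Theorem 3).

## 2. Related work

**Notations.** We write $d$ for the signal dimension, $m$ for the number of measurements and $M$ for the number of frequencies. The set of $k$-sparse vectors in $\mathbb R^d$ is $\Sigma_k$. Unmarked norms are Euclidean or operator norms, and $Z$ is a standard normal variable. For $N=2^n$, the orthogonal Walsh–Hadamard matrix is $H(x,y)=N^{-1/2}(-1)^{x\cdot y}$, with $x,y\in\mathbb F_2^n$. Unless stated otherwise, the kernel is $K(\boldsymbol\delta)=e^{-\|\boldsymbol\delta\|^2/2}$.

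### 2.1. Random feature method

A *scheme* consists of a matrix $P\in\mathbb R^{m\times d}$ and a probability distribution on $\mathbb R^m$. Given i.i.d. draws $\mathbf w_j$ from that distribution, its features are

$$\Phi(P\mathbf x)=M^{-1/2}\big(\cos \mathbf w_j^\top P\mathbf x,\ \sin \mathbf w_j^\top P\mathbf x\big)_{j\le M}.$$

Put $\boldsymbol\omega=P^\top\mathbf w$. The error that remains on a signal class $\mathcal X$ as $M\to\infty$ is

$$\operatorname{bias}(\mathcal X)=\sup_{\mathbf x,\mathbf y\in\mathcal X}\big|\mathbb E\cos\boldsymbol\omega^\top(\mathbf x-\mathbf y)-K(\mathbf x-\mathbf y)\big|.$$

By Bochner's theorem, schemes cover all continuous, real, normalized stationary kernels on the measurements. Any random vector $\boldsymbol\omega$ confined to an $m$-dimensional subspace gives a scheme: take an orthonormal basis of the subspace as the rows of $P$, and set $\mathbf w=P\boldsymbol\omega$.

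Most work on random features concerns their number [4, 17] or their evaluation time [7, 13, 21]. We use the Hadamard products of structured orthogonal features [21], for which we prove a new error estimate at small distances.

### 2.2. Compressive sensing and compressive inference

Guarantees for learning from compressive measurements typically rest on the restricted isometry property (RIP) [5, 6]. Li and Li [12] also compute random features from a Gaussian linear sketch. Garg, Kleinberg and Peng [9] prove rank barriers for linear readouts of sparse signals.

The RIP has the following limit [8, Theorem 6.8]. Suppose $d\ge30m$, $2\le s\le d$, and $|\|P\mathbf u\|^2-1|\le\eta\le2/3$ for all unit $\mathbf u\in\Sigma_s$. Then

$$m\ge s/(162\eta^2).\tag{1}$$

To our knowledge, no earlier scheme improves on the resulting square-root rate.

### 2.3. Matrix rigidity

A matrix is rigid if its rank stays high after a few entries are changed [19]. Alman and Williams [2] proved that $H$ is not rigid, and non-rigidity has since been used to speed up transforms [3]. In the other direction, Kashin and Razborov [11] bounded the rigidity of Hadamard matrices from below by passing to a submatrix that avoids the changes. Our lower bound adapts their idea to frequency distributions.

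## 3. Limits of compressive random features

How accurate can a scheme be? The following theorem gives a floor for all schemes, and higher floors for conventional ones.

**Theorem 1.** *(Lower bounds) There are absolute constants $c,C>0$ with the following property. Let $k\le m\le d/C$, and suppose a scheme has $\operatorname{bias}(\Sigma_k)\le\epsilon$, where $0<\epsilon\le1/2$. Then:*

*(a) $\epsilon\log(1/\epsilon)\ge ck/m$.*

*(b) If $\mathbb E\|\boldsymbol\omega\|^2\le Ad$ with $1\le A\le d/(Cm)$, then $\epsilon\log(1/\epsilon)\ge c/(A\sqrt m)$.*

*(c) If $\mathbf w$ is a centered Gaussian vector, then $\epsilon\ge c\sqrt{k/m}$.*

All proofs are in the appendix. Part (c) is a direct consequence of (1), and applies to the scheme of [6] with any choice of $P$. With an orthoprojector, that scheme has $\mathbb E\|\boldsymbol\omega\|^2=d$. Part (b) shows that reshaping the distribution at this second moment cannot break the Welch barrier. On the other hand, the second moment enters the feature count of [6] only through its logarithm, so a polynomial increase costs little.

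## 4. Compressive random features from non-rigidity

Can the floor in Theorem 1(a) be reached? We first consider signals with restricted supports. Let $\mathcal S$ be a family of nonempty sets of at most $k$ coordinates, such that every coordinate lies in at least one and at most $\Delta$ of them. We call the class of all vectors supported on a member of $\mathcal S$ *$(k,\Delta)$-localized*. One example is $\Sigma_1$. Another, with $\Delta=k$, is the class of images that vanish outside a $k$-pixel square patch at an arbitrary position.

**Theorem 2.** *(Localized signals) For every $a\in(0,1)$ there is $c>0$ such that the following holds for all large $d$. If $\mathcal X$ is $(k,\Delta)$-localized and $k\Delta\le d^c$, there is a scheme with $m\le d^{1-c}$, $\|\boldsymbol\omega\|\le d^9$ and*

$$\operatorname{bias}(\mathcal X)\le d^{-1+a}.$$

Every localized class contains $\Sigma_1$, so Theorem 1 applies to it with $k=1$. Adding rows to $P$ does no harm, and we obtain the exact exponent.

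**Corollary 1.** *If $C\le d/m\le d^{o(1)}$ and $k\Delta=d^{o(1)}$, the infimum of the bias on a $(k,\Delta)$-localized class, over all schemes with $m$ measurements, is $m^{-1+o(1)}$.*

The next theorem removes all restrictions on the supports.

**Theorem 3.** *(Arbitrary sparse signals) For every $a\in(0,1)$ there is $c>0$ such that, for all large $d$, some matrix $P$ with $m\le d^{1-c}$ rows has the following property. For every $k\le d/2$ there is a frequency distribution with $\|\boldsymbol\omega\|\le d^9$ and*

$$\operatorname{bias}(\Sigma_k)\le d^{a}(k/d)^{3/4}.$$

For $k\le d^{1-5a}$, this is smaller by a power of $d$ than the bias of Gaussian frequencies with any matrix of the same size.

Neither theorem restricts the norms of the signals. Both bias bounds therefore extend, with the same $P$, to every mixture $\mathbb E_\lambda e^{-\lambda^2\|\boldsymbol\delta\|^2/2}$: multiply $\boldsymbol\omega$ by an independent $\lambda$. This covers all bandwidths and the Matérn and rational quadratic kernels. If instead $\Psi\mathbf x$ is sparse for an orthogonal matrix $\Psi$, use $P\Psi$.

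### 4.1. Analysis of the number of features

**Corollary 2.** *Take a scheme from Theorem 2 or 3, and let $R\ge1$ and $\epsilon\in(0,1)$. With*

$$M=O\!\left(\frac{k}{\epsilon^2}\log\frac{dR}{\epsilon}\right)$$

*frequencies, with probability at least $1-1/d$, all $\mathbf x,\mathbf y$ in the signal class with $\|\mathbf x-\mathbf y\|\le R$ satisfy*

$$|\langle\Phi(P\mathbf x),\Phi(P\mathbf y)\rangle-K(\mathbf x-\mathbf y)|\le\operatorname{bias}+\epsilon.$$

This is the count that [6] obtains without compression. The features are ordinary Euclidean vectors, so any linear classifier can be trained on them unchanged.

## 5. Conclusion and discussion

A stationary kernel on compressive measurements can reproduce the Gaussian kernel much more accurately than the measurements reproduce distances. For localized signals, the optimal bias is the square of the Welch bound, up to a subpolynomial factor.

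**Limitations.** For all of $\Sigma_k$ with $k\ge2$, we have not closed the gap between the exponents $3/4$ and $1$. The compression ratio is limited to a small power of $d$. The large frequencies require signals that are sparse, and measurements that are accurate, to inverse polynomial precision. Finally, the gains are asymptotic, and we make no empirical claim at current image sizes.

## A. Proofs

Below, $c$ and $C$ denote positive constants that may change from line to line. We use three published results.

- *Convex concentration* [18]. If $f$ is convex and $\kappa$-Lipschitz and $\boldsymbol\sigma$ is a uniform sign vector, then $f(\boldsymbol\sigma)$ deviates from its median, or from its mean, by more than $x$ with probability at most $Ce^{-cx^2/\kappa^2}$.
- *Mean central limit theorem* [10]. If $f$ is 1-Lipschitz, then $|\mathbb Ef(\boldsymbol\sigma^\top\mathbf b)-\mathbb Ef(\|\mathbf b\|Z)|\le C\|\mathbf b\|_\infty$.
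- *Averaging sets* [16], applied to the Gaussian measure. For each $J$ and every large enough $q$, there are $q$ real numbers whose uniform distribution has the same first $J$ moments as $Z$.

**Proof of Theorem 1.** Let $I$ be a set of $n$ coordinates, partitioned into blocks of size $k$. The vector $\boldsymbol\omega_I$ lies in a fixed subspace of dimension at most $m$. Let $\Pi$ be the orthogonal projection onto it. For each block $S$ define

$$X_S=\|\boldsymbol\omega_S\|^2/k,\qquad \boldsymbol\xi_S=e^{-X_S/2}\boldsymbol\omega_S,$$

and let $\boldsymbol\xi\in\mathbb R^I$ be the concatenation of the $\boldsymbol\xi_S$.

Let $Q$ be a nonnegative quadratic form in at most $2k$ coordinates. Then $e^{-Q(\boldsymbol\omega)}$ is an average of $\cos\boldsymbol\omega^\top\boldsymbol\delta$ over Gaussian vectors $\boldsymbol\delta\in\Sigma_{2k}$. So, for a standard Gaussian vector $\mathbf g$,

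$$|\mathbb Ee^{-Q(\boldsymbol\omega)}-\mathbb Ee^{-Q(\mathbf g)}|\le\epsilon.\tag{2}$$

*The energy of $\boldsymbol\xi$ in the subspace.* Fix blocks $S,T$, possibly equal, and a matrix $O$ with $\|O\|\le1$. Put

$$Q_z(\boldsymbol\omega)=\frac{\|\boldsymbol\omega_S\|^2+\|\boldsymbol\omega_T\|^2-2z\,\boldsymbol\omega_S^\top O\boldsymbol\omega_T}{2k},\qquad F(z)=\mathbb Ee^{-Q_z(\boldsymbol\omega)}-\mathbb Ee^{-Q_z(\mathbf g)}.$$

The function $F$ is analytic and bounded by 2 on the unit disc, and by (2) it is bounded by $\epsilon$ on $[-1,1]$. Its Taylor polynomial of degree $r=\lceil\log_2(1/\epsilon)\rceil$ is thus bounded by $3\epsilon$ on $[-1/2,1/2]$. Bernstein's inequality for polynomials gives $|F'(0)|\le6r\epsilon$.

Now $kF'(0)$ is the difference between $\mathbb E\,\boldsymbol\xi_S^\top O\boldsymbol\xi_T$ and its analogue for $\mathbf g$. Take $O$ proportional to the block $\Pi_{ST}$. The Gaussian analogue of $\mathbb E\,\boldsymbol\xi_S^\top\Pi_{ST}\boldsymbol\xi_T$ is zero for $S\ne T$, and at most $\operatorname{tr}\Pi_{SS}$ for $S=T$. Summing over blocks,

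$$\mathbb E\|\Pi\boldsymbol\xi\|^2\le m+6r\epsilon k\sum_{S,T}\|\Pi_{ST}\|.$$

*The correlation of $\boldsymbol\xi$ with $\boldsymbol\omega$.* We have

$$\boldsymbol\xi_S^\top\boldsymbol\omega_S/k=X_Se^{-X_S/2}\ge e^{-X_S/2}-e^{-3X_S/2}.$$

The right side lies in $[0,1]$. Its Gaussian mean is $(1+1/k)^{-k/2}-(1+3/k)^{-k/2}\ge e^{-1/2}-1/2>1/10$. Let $\mathcal G$ be any event with

$$2\epsilon+\mathbb P(\mathcal G^c)\le1/20.\tag{3}$$

By (2), $\mathbb E[\boldsymbol\xi^\top\boldsymbol\omega_I1_{\mathcal G}]\ge n/20$. Since $\boldsymbol\xi^\top\boldsymbol\omega_I=(\Pi\boldsymbol\xi)^\top\boldsymbol\omega_I$, the Cauchy–Schwarz inequality yields

$$\frac{n^2}{400}\le\mathbb E\big[\|\boldsymbol\omega_I\|^21_{\mathcal G}\big]\Big(m+6r\epsilon k\sum_{S,T}\|\Pi_{ST}\|\Big).\tag{4}$$

(a) Let $n$ be a multiple of $k$ in $[3200m,3201m]$, and let $\mathcal G$ be the event that $\epsilon X_S\le1$ for every block. By (2),

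$$\mathbb E\min(1,\epsilon X_S)\le2\,\mathbb E(1-e^{-\epsilon X_S})\le4\epsilon.$$

Hence $\mathbb P(\mathcal G^c)\le4\epsilon n/k$ and $\mathbb E[\|\boldsymbol\omega_I\|^21_{\mathcal G}]\le4n$. If (3) fails, then $\epsilon\ge ck/m$. Otherwise (4), with $\|\Pi_{ST}\|\le1$, gives $n/1600\le m+6r\epsilon n^2/k$. Thus $r\epsilon\ge ck/m$.

(b) Since $\Sigma_1\subseteq\Sigma_k$, we may take $k=1$. Let $n=d$ and let $\mathcal G$ be the whole space. If (3) fails, the claim is trivial. Otherwise use $\sum_{i,j}|\Pi_{ij}|\le d\|\Pi\|_F\le d\sqrt m$ in (4) to get $d/(400A)\le m+6r\epsilon d\sqrt m$. For $d\ge800Am$ this proves the claim.

(c) Absorb the covariance of $\mathbf w$ into $P$. Every unit $\mathbf u\in\Sigma_{2k}$ then satisfies $|e^{-\|P\mathbf u\|^2/2}-e^{-1/2}|\le\epsilon$. We may assume that $\epsilon$ is small, so $|\|P\mathbf u\|^2-1|\le C\epsilon$. Apply (1). □

The two constructions follow one plan. We add up $t$ nearly Gaussian vectors built from $H$, after moving each into a small subspace. Increasing $t$ makes the sum more Gaussian but corrupts more coordinates.

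The first lemma is the theorem of Alman and Williams [2]. We need a norm bound as well, so we give a short proof based on their idea of interpolating parity.

**Lemma 1.** *For every $\gamma\in(0,1)$ there is $c_0\in(0,1)$ such that, for large $N=2^n$, we can write $H=L+E$, where $\operatorname{rank}L\le N^{1-c_0}$, $\|E\|\le N^2$, and each column of $E$ has at most $N^\gamma$ nonzero entries.*

*Proof.* Write $H=H_1^{\otimes n}$, where the $2\times2$ matrix $H_1$ has eigenvalues $\pm1$. Let $T$ be the sum, over the $n$ tensor factors, of the projection $(I-H_1)/2$ acting on that factor. Then $T$ has eigenvalues $j=0,\dots,n$ with multiplicities $\binom nj$, and $H=(-1)^T$. Also $T(x,y)=0$ when $x$ and $y$ differ in more than one bit.

Choose $\beta\in(0,1/4)$ so that the binary entropy of $2\beta$ is $\gamma$. Let $j_0,\dots,j_0+r$ be the integers within $\beta n$ of $n/2$. At these integers, $(-1)^z$ agrees with the polynomial

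$$p(z)=(-1)^{j_0}\sum_{i=0}^r(-2)^i\binom{z-j_0}{i}.$$

Set $E=p(T)$. By Hoeffding's inequality, $H-E$ has rank at most $2Ne^{-2\beta^2n}$. Each column of $E$ is supported on a Hamming ball of radius $r\le2\beta n$, which has at most $N^\gamma$ points. For integers $0\le z\le n$, each binomial coefficient above has modulus at most $2^n$. Therefore $\|E\|\le2^{r+1}N\le N^2$. □

The second lemma lets us work at distances up to $R_0=2\sqrt{\log d}$.

**Lemma 2.** *Let $\mathcal D\subseteq\mathbb R^d$ be closed under scaling. Let $\boldsymbol\omega$ be a random vector in a subspace $V$ with $\|\boldsymbol\omega\|\le d^8$. Suppose its characteristic function $\varphi$ is within $\epsilon$ of $K$ at all $\boldsymbol\delta\in\mathcal D$ with $\|\boldsymbol\delta\|\le R_0$. Then some random vector in $V$, of norm at most $3d^8$, has characteristic function within $C(\epsilon\log d+1/d)$ of $K$ on all of $\mathcal D$.*

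*Proof.* Take $\sum_{l\ge1}2^{-l/2}\boldsymbol\omega_l$, where the $\boldsymbol\omega_l$ are independent copies of $\boldsymbol\omega$. Its characteristic function is $\prod_l\varphi(2^{-l/2}\boldsymbol\delta)$, while $K(\boldsymbol\delta)=\prod_lK(2^{-l/2}\boldsymbol\delta)$. All factors have modulus at most 1.

If $\|\boldsymbol\delta\|\le R_0$, the $l$-th factors differ by at most $\min\{\epsilon,(d^8+1)2^{-l/2}R_0\}$. Summing over $l$ gives the bound.

If $\|\boldsymbol\delta\|>R_0$, then $2^{-l/2}\|\boldsymbol\delta\|\in(R_0/\sqrt2,R_0]$ for some $l\ge1$. That factor of the first product has modulus at most $\epsilon+1/d$, and $K(\boldsymbol\delta)\le d^{-2}$. □

**Proof of Theorem 2.** Fix an even integer $J\ge2+8/a$. By [16], there are $j$ and $G:\mathbb F_2^j\to\mathbb R$, depending only on $J$, such that $G$ at a uniform point has the same first $J$ moments as $Z$. Since $G$ has mean zero, we can write $G(z)=\sum_{\alpha\ne0}\hat G(\alpha)(-1)^{\alpha\cdot z}$.

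*Labels.* Let $N=2^n$ be the least power of two above $\Delta^2d(2k+1)^J$. We assign labels $\ell_1,\dots,\ell_d\in\mathbb F_2^n$ in order. Since $|\mathcal S|\le\Delta d$, coordinate $i$ lies in at most $\Delta^2d$ unions $S\cup S'$ with $S,S'\in\mathcal S$. Choose $\ell_i$ to differ from every sum of at most $J-1$ earlier labels in any one such union, including the empty sum. Fewer than $N$ values are excluded. As a result, any $J$ or fewer coordinates in one union have linearly independent labels.

*A nearly Gaussian vector.* Let $Y\in\mathbb F_2^{j\times n}$ be uniform, and define $\mathbf b\in\mathbb R^d$ by

$$b_i=G(Y\ell_i)=\sqrt N\sum_{\alpha\ne0}\hat G(\alpha)\,H(Y^\top\alpha,\ell_i).\tag{5}$$

On each union, the $b_i$ are $J$-wise independent. So for $\boldsymbol\delta\in\mathcal X-\mathcal X$, the variables $\mathbf b^\top\boldsymbol\delta$ and $\|\boldsymbol\delta\|Z$ share their first $J$ moments. As $J$ is even, Taylor's theorem gives

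$$|\mathbb Ee^{\mathrm i\mathbf b^\top\boldsymbol\delta}-K(\boldsymbol\delta)|\le2\|\boldsymbol\delta\|^J\,\mathbb EZ^J/J!\le2\|\boldsymbol\delta\|^J.$$

*Moving into a subspace.* Apply Lemma 1 with $\gamma=a/4$, and define $\mathbf v$ by replacing $H$ with $L$ in (5). Then $\mathbf v$ lies in a fixed subspace of dimension at most $N^{1-c_0}$. Each $Y^\top\alpha$ with $\alpha\ne0$ is uniform. Hence $\mathbf v$ and $\mathbf b$ agree on a given union except with probability at most $2^j\cdot2kN^{\gamma-1}$.

Let $t=\lceil d^{a/4}\rceil$ and $\boldsymbol\omega=t^{-1/2}(\mathbf v_1+\dots+\mathbf v_t)$, with independent copies of $\mathbf v$. Recall that $|x^t-y^t|\le t|x-y|$ on the unit disc. For $\boldsymbol\delta\in\mathcal X-\mathcal X$ with $\|\boldsymbol\delta\|\le R_0$, we get

$$|\mathbb Ee^{\mathrm i\boldsymbol\omega^\top\boldsymbol\delta}-K(\boldsymbol\delta)|\le2R_0^Jt^{1-J/2}+2^{j+2}tkN^{\gamma-1}.$$

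Take $c=\min\{a/4,\,c_0/(4J)\}$. Since $t^{1-J/2}\le1/d$ and $N\ge d$, the right side is at most $d^{-1+3a/4+o(1)}$. For large $d$ we also have $N\le d^{1+c_0/2}$. The dimension is therefore at most $d^{1-c}$, and $\|\boldsymbol\omega\|=O(\sqrt t\,N^{5/2})\le d^8$. Lemma 2 completes the proof. □

For arbitrary supports, such labels would force $N$ to be too large. We use a matrix whose rows have exactly the right covariance and nearly Gaussian sparse projections.

**Lemma 3.** *For large $N=2^n$ there are diagonal sign matrices $D_1,D_2$ such that $U=HD_2HD_1H$ has the following property. For all $1\le s\le N$, all $s$-sparse unit vectors $\mathbf u$ and all $\theta\ge0$, the vector $\mathbf z=\sqrt N\,U\mathbf u$ satisfies*

$$\Big|\frac1N\sum_y\cos(\theta z_y)-e^{-\theta^2/2}\Big|\le C\log^4N\,\Big(\theta^4\sqrt{s/N}+\theta^2s/N\Big).$$

*Proof.* Put $\rho=\sqrt{s/N}$ and $B=2\sqrt{\log N}$. Let $\mathcal Q(b)$ be the cube $[-b/\sqrt N,b/\sqrt N]^N$. For a fixed vector $\mathbf q$ and a random diagonal sign matrix $D$, Hoeffding's inequality shows that $HD\mathbf q\in\mathcal Q(B\|\mathbf q\|)$ with probability greater than $1/2$. The map from the signs to $HD\mathbf q$ is linear and has norm $\|\mathbf q\|_\infty$.

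*Step 1: $HD_1H\mathbf u$ is nearly flat.* We combine Maurey's sampling argument, as used in [15], with convex concentration, as used in [1]. For $0\le l\le2n$ put $\tau_l=2^{-l/2}B\rho$.

Since $\|\mathbf u\|_1\le\sqrt s$, the vector $\mathbf u$ is the mean of a random element of $\{\mathbf 0,\pm\sqrt s\,\mathbf e_i\}$. By Hoeffding's inequality, some average $\mathbf u_l$ of $2^l$ such elements has $\|H(\mathbf u-\mathbf u_l)\|_\infty\le\tau_l$. Soft-threshold the entries of $H\mathbf u_l$ at level $\tau_l$ to obtain $\mathbf p_l$. Each entry of $\mathbf p_l$ is no larger in modulus than the corresponding entry of $H\mathbf u$. Thus

$$\mathbf p_0=\mathbf 0,\qquad\|\mathbf p_l\|\le1,\qquad\|\mathbf p_l-H\mathbf u\|_\infty\le2\tau_l.$$

The increment $\mathbf q_l=\mathbf p_l-\mathbf p_{l-1}$ has $\|\mathbf q_l\|\le2$ and $\|\mathbf q_l\|_\infty\le5\tau_l$. For fixed $s$, it takes at most $(2N+1)^{2^{l+1}}$ values as $\mathbf u$ varies.

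For each value, $\operatorname{dist}(HD_1\mathbf q_l,\mathcal Q(2B))$ is a convex, $5\tau_l$-Lipschitz function of the signs, with median zero. By a union bound over $s$, $l$ and $\mathbf q_l$, some $D_1$ makes every such distance at most $C\tau_l\sqrt{2^l\log N}\le C\rho\log N$. Fix this $D_1$.

Sum over $l$, and use $\|H\mathbf u-\mathbf p_{2n}\|\le2\tau_{2n}\sqrt N\le4\rho$. This shows that $HD_1H\mathbf u$ is within $C\rho\log^2N$ of $\mathcal Q(4nB)$. Its projection $\mathbf b$ onto that cube satisfies

$$\|\mathbf b\|\le1,\qquad\|\mathbf b\|_\infty\le4nB/\sqrt N,\qquad\|HD_1H\mathbf u-\mathbf b\|\le C\rho\log^2N.\tag{6}$$

*Step 2: the entries of $\mathbf z$ are nearly Gaussian.* Let $f_v(x)=(|x|-v)_+$. We claim that some $D_2$ gives, for all $s$, $\mathbf u$ and $v\in[0,B]$,

$$\Big|\frac1N\sum_yf_v(z_y)-\mathbb Ef_v(Z)\Big|\le C\rho\log^2N,\qquad\Big(\frac1N\sum_yf_B(z_y)^2\Big)^{1/2}\le C\rho\log^2N.\tag{7}$$

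The left sides are 2-Lipschitz in $\mathbf u$ and in $v$. It suffices to treat $1/N$-nets, which contain $N^{O(s)}$ pairs $(\mathbf u,v)$. By (6), we may also replace $\mathbf z$ with $\mathbf z'=\sqrt N\,HD_2\mathbf b$.

Both $N^{-1}\sum_y f_v(z'_y)$ and $(N^{-1}\sum_y f_B(z'_y)^2)^{1/2}$ are convex, $\|\mathbf b\|_\infty$-Lipschitz functions of the signs. The second has median zero. Each $z'_y$ is distributed as $\boldsymbol\sigma^\top\mathbf b$, so the mean of the first differs from $\mathbb Ef_v(Z)$ by at most

$$C\|\mathbf b\|_\infty+(1-\|\mathbf b\|)\le C\rho\log^2N.$$

By convex concentration and a union bound over $s$ and the nets, some $D_2$ makes all deviations at most $C\|\mathbf b\|_\infty\sqrt{s\log N}\le C\rho\log^2N$. This proves (7).

*Step 3: the quadratic term cancels.* Taylor's formula gives

$$\cos\theta x=1-\frac{\theta^2x^2}{2}+\int_0^\infty\theta^2(1-\cos\theta v)f_v(x)\,dv.$$

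Compare its average over $x=z_y$ with its expectation at $x=Z$. The quadratic terms agree exactly, because $U$ is orthogonal. By the first bound in (7), the integrals over $[0,B]$ differ by at most $C\theta^4B^3\rho\log^2N$. The integral over $[B,\infty)$ lies between 0 and $\theta^2f_B(x)^2$. The second bound in (7), together with $\mathbb Ef_B(Z)^2\le C/N^2$, finishes the proof. □

**Proof of Theorem 3.** Let $N\in[d,2d)$ be a power of two. We pad signals with zeros, and at the end keep the first $d$ coordinates of the frequencies. Take $U$ from Lemma 3, and $H=L+E$ from Lemma 1 with $\gamma=a/4$. The matrix $E'=ED_2ED_1E$ has at most $N^{3\gamma}$ nonzero entries per column. Moreover,

$$L':=U-E'=LD_2HD_1H+ED_2LD_1H+ED_2ED_1L$$

has rank at most $3N^{1-c_0}\le d^{1-c_0/2}$ for large $d$. Its row space determines $P$ and does not depend on $k$.

Let $s=2k$ and $t=\lceil(N/s)^{1/4}\rceil$. Let $\mathbf v$ be a uniformly chosen row of $\sqrt N\,L'$, multiplied by an independent random sign. Put $\boldsymbol\omega=t^{-1/2}(\mathbf v_1+\dots+\mathbf v_t)$, with independent copies of $\mathbf v$. Then $\|\boldsymbol\omega\|\le\sqrt{tN}(1+N^6)\le d^8$, and

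$$\mathbb Ee^{\mathrm i\boldsymbol\omega^\top\boldsymbol\delta}=\Big(\frac1N\sum_y\cos\big(\sqrt{N/t}\,(L'\boldsymbol\delta)_y\big)\Big)^t.$$

For $\boldsymbol\delta\in\Sigma_s$, the vectors $L'\boldsymbol\delta$ and $U\boldsymbol\delta$ differ in at most $sN^{3\gamma}$ entries. Apply Lemma 3 with $\theta=\|\boldsymbol\delta\|/\sqrt t$. For $\|\boldsymbol\delta\|\le R_0$, this gives

$$|\mathbb Ee^{\mathrm i\boldsymbol\omega^\top\boldsymbol\delta}-K(\boldsymbol\delta)|\le2tN^{3\gamma}\frac sN+C\log^4N\Big(\frac{R_0^4}{t}\sqrt{\frac sN}+R_0^2\frac sN\Big)\le d^{3a/4+o(1)}\Big(\frac kd\Big)^{3/4}.$$

Lemma 2 with $\mathcal D=\Sigma_{2k}$ completes the proof. □

**Proof of Corollary 2.** The empirical average of $\cos\boldsymbol\omega^\top\boldsymbol\delta$ and its expectation are both $d^9$-Lipschitz in $\boldsymbol\delta$. The $2k$-sparse vectors of norm at most $R$ have an $\epsilon/(4d^9)$-net of size $\exp(O(k\log(dR/\epsilon)))$. Apply Hoeffding's inequality with error $\epsilon/2$ at each point of the net, and take a union bound. □

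## References

[1] N. Ailon and E. Liberty. Fast dimension reduction using Rademacher series on dual BCH codes. *Discrete Comput. Geom.*, 42, 2009.

[2] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *STOC*, 2017.

[3] J. Alman and K. Rao. Faster Walsh–Hadamard and discrete Fourier transforms from matrix non-rigidity. In *STOC*, 2023.

[4] J. M. Altschuler and P. A. Parrilo. Kernel approximation on algebraic varieties. *arXiv:2106.02755*, 2021.

[5] R. Calderbank, S. Jafarpour, and R. Schapire. Compressed learning: Universal sparse dimensionality reduction and learning in the measurement domain. Technical report, 2009.

[6] J.-H. R. Chang, A. C. Sankaranarayanan, and B. V. K. Vijaya Kumar. Random features for sparse signal classification. In *CVPR*, 2016.

[7] Y. Cherapanamjeri and J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. In *STOC*, 2022.

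[8] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[9] N. Garg, J. Kleinberg, and K. Peng. How many features can a language model store under the linear representation hypothesis? *arXiv:2602.11246*, 2026.

[10] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 38, 2010.

[11] B. S. Kashin and A. A. Razborov. Improved lower bounds on the rigidity of Hadamard matrices. *Math. Notes*, 63, 1998.

[12] X. Li and P. Li. One-sketch-for-all: Non-linear random features from compressed linear measurements. In *AISTATS*, 2021.

[13] S. Mahabadi, S. Silwal, and T. Wagner. Random Fourier features in near-linear time. *arXiv:2610.14751*, 2026.

[14] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[15] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61, 2008.

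[16] P. D. Seymour and T. Zaslavsky. Averaging sets: A generalization of mean values and spherical designs. *Adv. Math.*, 52, 1984.

[17] B. K. Sriperumbudur and Z. Szabó. Optimal rates for random Fourier features. In *NIPS*, 2015.

[18] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81, 1995.

[19] L. G. Valiant. Graph-theoretic arguments in low-level complexity. In *MFCS*, 1977.

[20] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Info. Theory*, 20, 1974.

[21] F. X. Yu, A. T. Suresh, K. Choromanski, D. Holtmann-Rice, and S. Kumar. Orthogonal random features. In *NIPS*, 2016.
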